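# Learning Outcome Kernels from Covariates: A Sharp Threshold for Doubly Robust Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when learning the outcome kernel improves the rate at which a distributional treatment effect can be detected. Covariates and a structured outcome are described by bounded kernels of effective dimensions $d$ and $k$. We assume that they are linked through a latent state and that their cross-covariance has trace norm $O(\sigma)$. We also assume that a fixed fraction of the effect lies in singular directions of strength at least $\sigma$, and that the nuisance bias is $O(n^{-1/2})$.

A fixed kernel detects a squared discrepancy of order $\sqrt k/n$. We show that a kernel learned from covariate–outcome dependence detects $1/n+k/(n\sigma)^2$ as soon as $n\sigma^2\ge(1+\eta)\sqrt{dk}$, for any fixed $\eta>0$. The test runs in polynomial time, and its finite-sample level does not rely on the latent model.

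In randomised designs with flat kernel spectra and $\sigma$ below a constant, this rate is minimax. In these designs no test improves on the fixed-kernel rate if the covariates are discarded, or if $n\sigma^2$ is below a constant multiple of $\sqrt{dk}$. For uniform discrete covariates and outcomes, the critical constant is exactly one. With $d=k$ and $\sigma=1/2$, the minimax separation is then of order $n^{-1/4}$ at $n=3.96k$ and of order $n^{-1/2}$ at $n=4.04k$.

## 1 Introduction

An intervention on an image, a text or a graph often changes only a few underlying attributes, such as the severity of a disease. An analyst who knew the corresponding features could compare two interventions at the parametric rate. A fixed kernel spreads its power over all directions of its feature space, and pays for their number.

Leman et al. (2026) address this by training a deep kernel on a doubly robust estimate of a power criterion, and report large empirical gains. Their theory gives held-out validity and uniform control of the criterion. It does not determine when a learned kernel improves the separation rate, or what the kernel should be learned from.

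The power criterion learns features from the treatment effect, which is weak exactly when the test is difficult. Causal data contain a second source of information. If the attributes changed by treatment also vary with the covariates, then covariate–outcome dependence reveals the relevant features, however small the effect is. The label-sampling benchmarks of Leman et al. (2026, Appendix D.1) have this form: covariates and treatment influence a label, and an image is drawn given that label.

We determine the value of this second source. Let $d$ and $k$ be the effective dimensions of the covariate and outcome kernels, let $\sigma$ measure the dependence, and set

$$
\lambda:=\frac{n\sigma^2}{\sqrt{dk}},\qquad \Omega:=1+\frac{k}{n\sigma^2}. \tag{1}
$$

Our contributions are as follows.

(i) Under the latent-state model of Section 4 and a product-rate condition on the nuisances, we construct a doubly robust test with squared separation $\Omega/n$ whenever $\lambda\ge1+\eta$. The outcome space, the bounded base kernels and the soft interventions are arbitrary, subject to overlap.

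(ii) In randomised designs with flat kernel spectra and $\sigma$ below a constant, we prove that this rate is minimax. We also prove that the fixed-kernel rate $\sqrt k/n$ is minimax for small $\lambda$.

(iii) For uniform discrete covariates and outcomes, we locate the transition exactly at $\lambda=1$. The squared minimax separation falls there by a factor of order $\sqrt{\min(d,k)}$.

(iv) In the same designs, we show that tests using only treatments and outcomes remain at the fixed-kernel rate for every $\lambda$, whatever their architecture or training objective.

Section 3 analyses the test for a given kernel, and Section 4 learns the kernel. Section 5 states the lower bounds, and Section 6 discusses limitations. Proofs are collected in Appendix B.

## 2 Related Work

Martinez-Taboada et al. (2023) and Zenati et al. (2025) develop doubly robust tests with a prescribed kernel. Power-based selection comes from two-sample testing (Gretton et al., 2012; Liu et al., 2020), and is used for causal effects by Zenati and Gretton (2026) and Leman et al. (2026). The $\sqrt k$ cost of testing in $k$ directions is classical (Paninski, 2008). Lee et al. (2026) use covariates to reduce the variance of a kernel statistic. The gain proved here is polynomial even when the available variance reduction is a constant factor.

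Learning a representation of one view by predicting another is an established idea (Kakade and Foster, 2007; Lee et al., 2021). Swaroop et al. (2026) use auxiliary outcomes to learn a representation of the covariates. With one binary covariate, our problem resembles likelihood-free testing, where Gerber and Polyanskiy (2024) found a similar trade-off between learning a direction and testing along it. In our problem, the informative function of the covariates must also be learned.

The value $\lambda=1$ is the Kesten–Stigum threshold, known from community detection (Massoulié, 2014; Mossel et al., 2015; Bordenave et al., 2018) and related to the spiked-matrix transition (Baik et al., 2005). The closest results are those of Florescu and Perkins (2016) for bipartite block models and Stephan and Zhu (2024) for long sparse matrices. They concern recovery from sampled matrix entries. We need arbitrary kernels, and a guarantee that remains useful when $k\gg n\sigma^2$ and the outcome direction cannot be recovered.

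Our estimator draws on the path statistics of Hopkins and Steurer (2017) and the unbiased moment estimators of Kong and Valiant (2017). The subcritical lower bound adapts the second-moment method (Banks et al., 2018) to two hypotheses that both contain a planted structure.

## 3 Doubly Robust Test for a Given Kernel

**Problem Setting.** We observe $n$ i.i.d. triples $(X_i,A_i,Y_i)$ in standard Borel spaces, and write $V=(A,X)$. The logging policy $\pi_0$ and the interventions $\pi,\pi'$ have densities relative to a measure $\nu$ on the actions. Put $r=\pi-\pi'$ and $w=r/\pi_0$. The null hypothesis is $H_0:P_Y^\pi=P_Y^{\pi'}$.

Fix $B\ge2$, $\eta\in(0,1)$ and error probabilities $\alpha,\beta>0$ with $\alpha+\beta<1$. Unless stated otherwise, constants $c,C$ depend only on these four numbers. The parameters $d,k\ge1$ and $\sigma\in(0,1]$ are known and may vary with $n$.

**Assumption 3.1 (Identification and overlap).** Consistency and conditional exogeneity hold, both interventions are supported by $\pi_0$, and $|w|\le B$.

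**Kernel Formulation.** Let $\varphi:\mathcal Y\to\mathcal H$ be the measurable feature map of a base kernel, with $\mathcal H$ a separable Hilbert space. The difference of the interventional mean embeddings is

$$
\Delta=\mathbb E[w(V)\varphi(Y)],
$$

and $\|\Delta\|$ is their maximum mean discrepancy.

**Assumption 3.2 (Kernel scale).** $\|\varphi(y)\|^2\le k$ for all $y$, and $\mathbb E[\varphi(Y)\otimes\varphi(Y)]\preceq I$.

Every bounded kernel can be rescaled to satisfy this for some $k$, which then acts as an effective dimension. For an outcome that is uniform on $k$ values, one may take the kernel $k\mathbf 1\{y=y'\}$.

**Doubly Robust Representation.** Let $\hat w$ and $\hat\mu$ estimate $w$ and $\mu(v)=\mathbb E[\varphi(Y)\mid V=v]$. They are fitted on separate data and treated as fixed. We use the pseudo-feature of Zenati et al. (2025),

$$
\hat g=\hat w(V)\{\varphi(Y)-\hat\mu(V)\}+\int r(a,X)\hat\mu(a,X)\,\nu(\mathrm da).
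$$

Its mean $\widetilde\Delta$ satisfies $\widetilde\Delta-\Delta=\mathbb E[(\hat w-w)(\mu-\hat\mu)]$.

**Assumption 3.3 (Nuisances).** $|\hat w|\le B$, $\|\hat\mu\|\le B$ and $\|\widetilde\Delta-\Delta\|\le B/\sqrt n$.

The last condition holds when the product of the two $L^2$ errors is at most $B/\sqrt n$. It also holds with $\hat\mu=0$ when $\|\hat w-w\|_{L^2}\le B/\sqrt n$, which includes a known logging policy.

**Test Statistic.** Given an operator $M_0\succeq0$ on $\mathcal H$ with $\|M_0\|_{\mathrm{HS}}\le1$, we use the kernel

$$
(y,y')\mapsto\langle\varphi(y),M\varphi(y')\rangle,\qquad M=M_0+I/\sqrt k. \tag{2}
$$

The second term retains the base kernel, as does the safeguard of Leman et al. (2026). Let $\bar g_1,\bar g_2$ be the means of $\hat g$ over two disjoint test samples of size $m$. The cross statistic (Kim and Ramdas, 2024) is $\widehat S=\langle\bar g_1,M\bar g_2\rangle$.

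**Proposition 3.4 (Held-out test).** Let Assumptions 3.1–3.3 hold, and let $M$ be independent of the test samples. There is an explicit $t_\alpha$, depending only on $\alpha$ and $B$, such that the test $\mathbf 1\{m\widehat S>t_\alpha\}$ has level $\alpha$ conditionally on $M$. Its conditional power is at least $1-\beta/2$ whenever $\langle\Delta,M\Delta\rangle\ge C/m$.

The proof is in Appendix B.1. It remains to find an operator of small Hilbert–Schmidt norm that is large in the direction of $\Delta$.

## 4 Learning the Kernel from Covariates

**Learning Signal.** Let $\psi(V)\in\mathcal G$ be a second feature map. It may depend on $X$ alone, or also on the action, in which case other treatment arms contribute to learning. Define

$$
T=\mathbb E[\psi(V)\otimes\varphi(Y)]:\mathcal H\to\mathcal G .
$$

This is the cross-covariance operator when $\psi$ is centred. Write $\sigma_i$ for its singular values, and $\Pi_\sigma$ for the projection onto the right singular vectors with $\sigma_i\ge\sigma$.

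**Assumption 4.1 (Shared latent state).**

1. *Scale:* $\|\psi\|^2\le d$ and $\mathbb E[\psi\otimes\psi]\preceq I$.
2. *Latent state:* there is a variable $Z$ given which $\psi(V)$ and $Y$ are independent. Almost surely, $\mathbb E[\psi\otimes\psi\mid Z]\preceq BI$ and $\mathbb E[\varphi\otimes\varphi\mid Z]\preceq BI$.
3. *Total dependence:* $\sum_i\sigma_i\le B\sigma$.
4. *Relevance:* $\|\Pi_\sigma\Delta\|^2\ge\|\Delta\|^2/B$.

The state $Z$ is unobserved and may be continuous. The moment bounds in condition 2 hold automatically if each value of $Z$ has probability at least $1/B$. Condition 2 implies $\sum_i\sigma_i\le B$, so for constant $\sigma$ condition 3 only enlarges $B$.

Condition 4 says that part of the effect resembles variation already induced by the covariates. For example, suppose that $Z$ has $R$ values, $Y$ is independent of $V$ given $Z$, and $\psi$ is centred. Both $\Delta$ and the range of $T^*$ then lie in the span of the differences of the class embeddings. If $R-1$ singular values are at least $\sigma$, it follows that $\Pi_\sigma\Delta=\Delta$.

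**Unbiased Spectral Filters.** On $\mathcal G\oplus\mathcal H$, put

$$
W_i=\psi_i\otimes\varphi_i+\varphi_i\otimes\psi_i,\qquad \mathbf T=\mathbb EW_i,
$$

where $\psi_i=\psi(V_i)$ and $\varphi_i=\varphi(Y_i)$. The non-zero eigenvalues of $\mathbf T$ are $\pm\sigma_i$. Let $P_{\mathcal H}$ be the projection onto $\mathcal H$. For a polynomial $p(z)=\sum_{\ell=1}^Lp_\ell z^\ell$ and $N$ learning observations, define

$$
K[p]=\sum_{\ell=1}^L\frac{p_\ell}{(N)_\ell}\sum_{i_1,\dots,i_\ell\ \text{distinct}}P_{\mathcal H}W_{i_1}\cdots W_{i_\ell}P_{\mathcal H}. \tag{3}
$$

Here $(N)_\ell$ is the falling factorial. The operator $K[p]$ is self-adjoint and unbiased for $P_{\mathcal H}p(\mathbf T)P_{\mathcal H}$.

We will show that the dominant noise in (3) is governed by the size of $p$ on a complex disc of radius about $(dk)^{1/4}/\sqrt n$. The signal is governed by $p(\sigma_i)$. The point $\sigma$ lies outside this disc when $\lambda>1$, and a polynomial can then be close to zero on the disc and close to one at $\sigma$.

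To construct it, set

$$
D=\min(d,k),\quad J=\lfloor2B\rfloor+1,\quad \delta=\frac{\eta}{48J},\quad \tau_j=\sigma(1-3j\delta).
$$

For $1\le j\le J$, let $E_j^0$ be the disc $|z|\le\tau_j+\delta\sigma$. Let $E_j^1$ be the closed $\delta\sigma$-neighbourhood in $\mathbb C$ of $\pm[\tau_{j-1},B\sigma]$. These sets are disjoint, and their union $E_j$ has connected complement.

The Bernstein–Walsh theorem (Ransford, 1995, Section 6.3) states that a function holomorphic near such a compact set has polynomial approximations whose uniform error decays geometrically in the degree. We may symmetrise an approximation and subtract its value at zero. Hence there are even real polynomials $p^{(j)}$, vanishing at zero and of degree at most $L\le C\log(2D)$, such that

$$
|p^{(j)}|\le D^{-1/2}\ \text{ on }E_j^0,\qquad |p^{(j)}-1|\le D^{-1/2}\ \text{ on }E_j^1. \tag{4}
$$

The constant does not depend on $\sigma$, by scaling. Write $K_j=K[p^{(j)}]$.

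**Training and Testing Procedure.** Take $m=\lfloor\eta n/8\rfloor$, and let $N$ be the largest multiple of $L$ not exceeding $n-2m$. Let $D_0$ be a sufficiently large constant. If $\lambda\ge1+\eta$ and $D\ge D_0$, set

$$
M_0=\frac1J\sum_{j=1}^J\frac{(K_j)_+}{\|(K_j)_+\|_{\mathrm{HS}}}, \tag{5}
$$

where $(\cdot)_+$ is the positive part and $0/0=0$. If $D<D_0$ and $\lambda>2D_0$, compute (5) with $d,k$ replaced by $\max(d,D_0),\max(k,D_0)$. Otherwise set $M_0=0$. Then apply the test of Proposition 3.4.

**Theorem 4.2 (Filters above the threshold).** Let Assumption 3.2 and conditions 1–3 of Assumption 4.1 hold, with $\lambda\ge1+\eta$ and $D\ge D_0$. There is an index $j$, depending only on $T$, such that for every unit vector $f\in\mathcal H$,

$$
\mathbb E\|K_j\|_{\mathrm{HS}}^2\le C\Omega^2,\qquad
\mathbb E\langle f,K_jf\rangle\ge\|\Pi_\sigma f\|^2-D^{-1/2},\qquad
\operatorname{Var}\langle f,K_jf\rangle\le\frac CD.
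$$

Here $C$ depends only on $B$ and $\eta$.

Appendices B.2 and B.3 contain the proof. The theorem places no restriction on the ratio $k/d$, and it covers samples with a bounded number of observations per dimension.

**Theorem 4.3 (Level and power).** Let Assumptions 3.1–3.3 hold and let $n\ge16/\eta$. The procedure has level $\alpha$, and has power at least $1-\beta$ whenever $\|\Delta\|^2\ge C\sqrt k/n$. If Assumption 4.1 also holds and $\lambda\ge1+\eta$, it has power at least $1-\beta$ whenever

$$
\|\Delta\|^2\ge C\left(\frac1n+\frac{k}{n^2\sigma^2}\right).
$$

The proof is in Appendix B.4. The level and the fixed-kernel rate are thus retained when the latent model fails.

**Computation.** The sum (3) has superpolynomially many terms. Colour coding (Alon et al., 1995), used for path statistics by Hopkins and Steurer (2017), avoids enumerating them.

**Proposition 4.4 (Polynomial time).** Given the polynomials in (4), there is a randomised version of the procedure for which Theorems 4.2 and 4.3 hold. It uses $O(n^2)$ kernel evaluations and $O(D^Cn^3)$ arithmetic operations to form the operators $K_j$.

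See Appendix B.5 for the construction.

## 5 Minimax Optimality

**Randomised Designs.** Let $A$ be a fair sign independent of $X$, and compare the interventions $A=1$ and $A=-1$. Take $\hat w=w=2A$ and $\hat\mu=0$. Fix known marginals $P_X,P_Y$ and centred feature maps $\psi(X),\varphi(Y)$ satisfying the scale conditions, with covariance operators $\Sigma_X,\Sigma_Y$. We consider two cases.

- In a *flat design*, $\operatorname{tr}\Sigma_X^2\ge\gamma d$ and $\operatorname{tr}\Sigma_Y^2\ge\gamma k$ for some $\gamma\in(0,1]$. We put $\gamma_0=\gamma/44$ and require $\sigma\le\gamma_0/2$. Whitened features whose squared norm is bounded by a constant times their dimension are an example.
- In the *uniform design*, $d$ and $k$ are even integers, the marginals are uniform on $[d]$ and $[k]$, and $\sigma\le1/2$. The kernels are $d\mathbf 1\{x=x'\}-1$ and $k\mathbf 1\{y=y'\}-1$.

Let $\mathcal P$ be the set of laws in the given design that satisfy Assumption 4.1. The minimax separation $\rho_n$ is the infimum of all $\rho$ for which some test has level $\alpha$ on the null laws in $\mathcal P$, and power at least $1-\beta$ on the laws in $\mathcal P$ with $\|\Delta\|\ge\rho$. Constants may now also depend on $\gamma$.

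**Theorem 5.1 (Lower bounds).** In either design, let $n\ge\sqrt k$.

(a) For every $\lambda$, $\rho_n^2\ge c\min(\sqrt k,\Omega)/n$.

(b) If $\lambda\le\gamma_0^3$ in a flat design, or $\lambda\le1-\eta$ in the uniform design, then $\rho_n^2\ge c\sqrt k/n$.

(c) For every $\lambda$, the squared minimax separation among tests that use only $(A_i,Y_i)_{i\le n}$ is at least $c\sqrt k/n$.

The proof is in Appendix B.6. Since $\Omega\le2\sqrt k$ when $\lambda\ge1$, Theorems 4.3 and 5.1 give the following.

**Corollary 5.2 (Sharp transition).** In the uniform design with $n\ge\max(\sqrt k,16/\eta)$,

$$
\rho_n^2\asymp
\begin{cases}
\dfrac{\sqrt k}{n}, & n\sigma^2\le(1-\eta)\sqrt{dk},\\[2ex]
\dfrac1n+\dfrac{k}{n^2\sigma^2}, & n\sigma^2\ge(1+\eta)\sqrt{dk}.
\end{cases}
$$

The same holds in every flat design with $1-\eta$ replaced by $\gamma_0^3$.

**Consequences.** Take the uniform design with $\sigma=1/2$. A single binary covariate reduces the sample size needed to detect a small effect $\rho$ from order $\sqrt k/\rho^2$ to order $\sqrt k/\rho+1/\rho^2$. When $d=k$, the transition occurs at four observations per stratum, where the separation falls from order $n^{-1/4}$ to order $n^{-1/2}$.

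This gain does not come from variance reduction. Consider the laws used in Appendix B.6 for the uniform design, where $\Delta=2\epsilon f$ for a unit vector $f$ and $\epsilon\le1/2$. The pseudo-feature has covariance $4(I-\epsilon^2f\otimes f)$ without adjustment. With the true outcome model, it has covariance $4\{I-(\sigma^2+\epsilon^2)f\otimes f\}$. Adjustment therefore removes at most one third of the variance in any direction.

Parts (a) and (b) apply to all tests, including the deep kernel test of Leman et al. (2026). Part (c) applies to its variant with known propensity and zero outcome model, whatever network is used. It does not cover the variant with a fitted outcome model, which has access to $X$.

## 6 Discussion

In the designs of Section 5, the rate improvement available to a learned kernel comes from covariate–outcome dependence. It appears only when that dependence is strong enough relative to the two effective dimensions. This supports adding a covariate-prediction objective when training outcome kernels, although we prove no guarantee for gradient-trained networks.

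Our results concern rates, and the critical value and filter degrees have large constants. The procedure requires $\sigma$ and the scale bounds, and the lower bounds are proved for randomised designs. We leave open the behaviour as $\lambda\to1$, adaptation to $\sigma$, and the optimal rate when the nuisance bias exceeds $n^{-1/2}$.

## Appendix

Appendix A lists the notation, and Appendix B proves the results in the order in which they were stated.

## A Notation

- $n$, $N$ and $m$ are the total sample size, the learning sample size and the size of each test sample.
- $d$ and $k$ are the effective dimensions, and $D=\min(d,k)$. The quantities $\lambda$ and $\Omega$ are defined in (1), so that $\Omega=1+\sqrt{k/d}\,/\lambda$.
- $L$ bounds the filter degrees, and $\theta^2=\sqrt{dk}/(N-L)$.
- $e\otimes e'$ is the operator $f\mapsto\langle e',f\rangle e$.
- For a random element $U$ of a Hilbert space, $\|U\|_{L^2}^2=\mathbb E\|U\|^2$. Operators carry the Hilbert–Schmidt norm in this notation.

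## B Theoretical Results and Proofs

### B.1 Held-Out Test

*Proof of Proposition 3.4.* Condition on $M$. We have $\hat g=\hat w\varphi(Y)+\zeta$ with $\|\zeta\|\le B^2+2B\le2B^2$. The covariance $\Xi$ of $\hat g$ therefore satisfies $\|\Xi\|_{\mathrm{op}}\le c_0$ and $\operatorname{tr}\Xi\le c_0k$, where $c_0=10B^4$. By (2), $\|M\|_{\mathrm{op}}\le2$ and

$$
\|\Xi^{1/2}M\Xi^{1/2}\|_{\mathrm{HS}}\le c_0+\|\Xi\|_{\mathrm{HS}}/\sqrt k\le2c_0.
$$

Put $Q=m\langle\widetilde\Delta,M\widetilde\Delta\rangle$. Independence of the two test samples gives $\mathbb E[m\widehat S]=Q$ and

$$
\operatorname{Var}(m\widehat S)=2m\langle M\widetilde\Delta,\Xi M\widetilde\Delta\rangle+\|\Xi^{1/2}M\Xi^{1/2}\|_{\mathrm{HS}}^2\le4c_0Q+4c_0^2.
$$

Under $H_0$, Assumption 3.3 gives $Q\le2B^2$. Chebyshev's inequality then yields level $\alpha$ for

$$
t_\alpha=2B^2+\{(8c_0B^2+4c_0^2)/\alpha\}^{1/2}.
$$

In general, $\sqrt Q\ge\{m\langle\Delta,M\Delta\rangle\}^{1/2}-\sqrt2B$. For $Q>t_\alpha$, the acceptance probability is at most $(4c_0Q+4c_0^2)/(Q-t_\alpha)^2$. This is at most $\beta/2$ once $Q$ exceeds a constant. ∎

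### B.2 Second Moments of Chains

Let $\Phi$ be an $s$-linear map from operators on $\mathcal G\oplus\mathcal H$ to a Hilbert space. Define

$$
I_s(\Phi)=\frac1{(N)_s}\sum_{i_1,\dots,i_s\ \text{distinct}}\Phi(W_{i_1}-\mathbf T,\dots,W_{i_s}-\mathbf T).
$$

A *chain* is a non-empty product of consecutive arguments $b_ib_{i+1}\cdots b_j$. Each of its two ends is either *capped*, meaning paired with a fixed unit vector lying in $\mathcal G$ or in $\mathcal H$, or *open*, meaning composed with $P_{\mathcal H}$. A *chain form* is the tensor product of $h$ chains that partition $b_1,\dots,b_s$. If it has $o$ open ends, it takes values in $\mathcal H^{\otimes o}$.

**Lemma B.1 (Chain bound).** Let Assumption 3.2 and conditions 1–2 of Assumption 4.1 hold. If $1\le s\le L<N$ and $4B^2s\le\sqrt D$, every chain form satisfies

$$
\|I_s(\Phi)\|_{L^2}\le\sqrt3\,(2B^2s)^h\,\theta^s\,(k/D)^{o/4}\,D^{-(h-o)/2}.
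$$

*Proof.* **Reduction to permutations.** Terms of $I_s(\Phi)$ with different index sets are orthogonal. By multilinearity, centring all arguments is an orthogonal projection in $L^2$. Applying this to the symmetrisation of $\Phi$ gives

$$
\|I_s(\Phi)\|_{L^2}^2\le\frac1{(N)_s}\sum_{\varpi}\mathcal E_\varpi,\qquad
\mathcal E_\varpi=\mathbb E\big\langle\Phi(W_1,\dots,W_s),\Phi(W_{\varpi(1)},\dots,W_{\varpi(s)})\big\rangle, \tag{6}
$$

where $\varpi$ ranges over the permutations of $[s]$.

Each $W_i$ exchanges $\mathcal G$ and $\mathcal H$. A chain thus vanishes unless the types of its ends agree with the parity of its length. Otherwise it is a single product, in which consecutive observations are linked alternately by $\langle\psi_i,\psi_{i+1}\rangle$ and $\langle\varphi_i,\varphi_{i+1}\rangle$. Each $\psi_i$ and each $\varphi_i$ occurs exactly once in each of the two copies of $\Phi$.

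**The graph of a permutation.** Form a multigraph with the $2s$ *sample vertices* $\psi_i,\varphi_i$, one *terminal* for each open end, and one leaf for each cap in each copy. Draw an edge for each inner product within a copy, and join each vector at an open end to the corresponding terminal.

Every sample vertex and every terminal has one edge from each copy. The components are therefore cycles of even length, together with $2h-o$ paths between leaves. Each component lies in one of the two spaces and contains a sample vertex.

Call a two-cycle on two sample vertices a *rung*. A rung joins consecutive indices $i,i+1$, and each such pair carries at most one rung. Write the number of rungs as $s-t$, where $t\ge1$. Exactly $2t$ sample vertices lie outside the rungs.

**Bounding one term.** Given $Z_1,\dots,Z_s$, the $2s$ vectors are independent, so the expectation factorises over components. A path with $q$ sample vertices gives a matrix element, between unit vectors, of a product of $q$ conditional second-moment operators. Its modulus is at most $B^q$. A cycle gives the trace of such a product, with modulus at most $dB^q$ in $\mathcal G$ and $kB^q$ in $\mathcal H$.

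For rungs we need a bound without $B$. Write $\Sigma_z=\mathbb E[\psi\otimes\psi\mid Z=z]$. A rung in $\mathcal G$ contributes $\operatorname{tr}(\Sigma_{Z_i}\Sigma_{Z_{i+1}})\ge0$, and

$$
\mathbb E[\operatorname{tr}(\Sigma_{Z_i}\Sigma_{Z_{i+1}})\mid Z_i]\le\operatorname{tr}\Sigma_{Z_i}\le d,
$$

because $\mathbb E\Sigma_Z\preceq I$. The same holds in $\mathcal H$ with $k$. Bound all other components uniformly, and then integrate the rungs in the order $Z_s,Z_{s-1},\dots$. This gives

$$
|\mathcal E_\varpi|\le B^{2t}d^{c_{\mathcal G}}k^{c_{\mathcal H}}, \tag{7}
$$

where $c_{\mathcal G}$ and $c_{\mathcal H}$ count all cycles in the two spaces.

**Counting cycles.** Consider a component with $q$ non-leaf vertices. Define its deficit as $q/2-1$ if it is a cycle and $q/2$ if it is a path. Deficits are non-negative; let $\chi$ be their sum. There are $s$ non-leaf vertices in $\mathcal G$ and $s+o$ in $\mathcal H$, so

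$$
d^{c_{\mathcal G}}k^{c_{\mathcal H}}\le(dk)^{s/2}k^{o/2}D^{-\chi}. \tag{8}
$$

The paths alone give $\chi\ge(2h-o)/2$. The components of zero deficit are the rungs and at most $o$ two-cycles joining a terminal to a sample vertex. Every other component has deficit at least $q/4$, and together they contain at least $2t-o$ sample vertices. Hence $\chi\ge(2t-o)/4\ge(t-o)/2$. Combining the two bounds,

$$
\chi\ge\frac{2h-o}{2}+\frac{(t-2h)_+}{2}. \tag{9}
$$

**Counting permutations.** The rungs divide $[s]$ into $t$ intervals. Each interval appears in $\varpi(1),\dots,\varpi(s)$ as a contiguous block, in increasing or decreasing order. The number of permutations with a given $t$ is therefore at most $\binom{s-1}{t-1}t!\,2^t\le(2s)^t$.

Put $x=2B^2s$, so that $2\le x\le\sqrt D/2$. By (6)–(9) and $(N)_s\ge(N-L)^s$,

$$
\|I_s(\Phi)\|_{L^2}^2\le\theta^{2s}k^{o/2}D^{-(2h-o)/2}\sum_{t\ge1}x^tD^{-(t-2h)_+/2}
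\le3x^{2h}\theta^{2s}(k/D)^{o/2}D^{-(h-o)}. \qquad ∎
$$

### B.3 Filters above the Threshold

*Proof of Theorem 4.2.* Constants in this proof depend only on $B$ and $\eta$.

**Scales.** We have $n\ge D$ and $L\le C\log(2D)$. For large $D_0$, it follows that $N-L\ge(1-\eta/3)n$. Thus

$$
\theta^2\le\frac{\sigma^2}{\lambda(1-\eta/3)}\le\frac{\sigma^2}{1+\eta/3},
$$

and $\theta\le\sigma(1-\eta/8)$. Since $\tau_J=\sigma(1-\eta/16)$, the ratio $\omega=\theta/\tau_J$ satisfies

$$
\omega\le1-\eta/16,\qquad \sqrt{k/D}\,\omega^2\le C\sqrt{k/D}\,/\lambda\le C\Omega. \tag{10}
$$

**Choice of filter.** By condition 3, at most $2B<J$ singular values exceed $\sigma/2$. Some interval $(\tau_j,\tau_{j-1})$ therefore contains none. Fix this $j$, and write $p=p^{(j)}$ and $K=K_j$.

The boundary $\partial E_j$ encloses the spectrum of $\mathbf T$ and stays at distance at least $\delta\sigma$ from it. Its length is at most $C\sigma$. On this boundary, $|z|\ge\tau_J$ and $|p(z)|\le2$.

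**The mean.** Let $f_i$ be the right singular vectors of $T$. Since $p$ is even and $p(0)=0$,

$$
\mathbb EK=\sum_ip(\sigma_i)f_i\otimes f_i.
$$

By (4), $p(\sigma_i)\ge\mathbf 1\{\sigma_i\ge\sigma\}-D^{-1/2}$, which proves the second claim. The Schwarz lemma gives $|p(\sigma_i)|\le\sigma_i/\tau_J$ when $\sigma_i\le\tau_j$. At most $2B$ other singular values remain, so $\|\mathbb EK\|_{\mathrm{HS}}\le6B$.

**Expansion of the fluctuation.** Substitute $W_i=\mathbf T+(W_i-\mathbf T)$ in (3), and collect the terms with $s$ centred factors. This gives $K-\mathbb EK=\sum_{s=1}^LI_s(\Phi_s)$, where

$$
\begin{aligned}
\Phi_s(b_1,\dots,b_s)
&=\sum_{\ell_0,\dots,\ell_s\ge0}p_{s+\ell_0+\dots+\ell_s}\,P_{\mathcal H}\mathbf T^{\ell_0}b_1\mathbf T^{\ell_1}\cdots b_s\mathbf T^{\ell_s}P_{\mathcal H}\\
&=\frac1{2\pi\mathrm i}\oint_{\partial E_j}p(z)\,P_{\mathcal H}G(z)b_1G(z)\cdots b_sG(z)P_{\mathcal H}\,\mathrm dz
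\end{aligned}\tag{11}
$$

and $G(z)=(z-\mathbf T)^{-1}$. To verify the second line, expand $G$ in powers of $1/z$ on a large circle and deform the contour.

In terms of the non-zero eigenvalues $x_a$ and unit eigenvectors $e_a$ of $\mathbf T$,

$$
G(z)=z^{-1}\{I+F(z)\},\qquad F(z)=\sum_a\frac{x_a}{z-x_a}\,e_a\otimes e_a.
$$

Split each $e_a$ into its components in $\mathcal G$ and $\mathcal H$. Then $F(z)$ is a combination of operators $e\otimes e'$, where each of $e,e'$ is a unit vector in one of the two spaces. On $\partial E_j$, the absolute coefficients sum to at most $4B/\delta$.

Expand each of the $s+1$ resolvents in (11) in this way. An interior rank-one factor cuts the product into two chains, and an outer one caps an end. Each non-zero term is thus a chain form, tensored with at most two unit vectors. The terms with $h$ chains have total absolute coefficient at most

$$
|z|^{-s-1}\binom{s-1}{h-1}(1+4B/\delta)^{h+1}.
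$$

After multiplication by the factor $(2B^2s)^h$ of Lemma B.1, this is at most $|z|^{-s-1}(C_1s^2)^h$, for a constant $C_1\ge2B^2$. Enlarge $D_0$ so that $C_1L^2\le\sqrt D/2$. The lemma then applies for all $s\le L$.

**The quadratic form.** Pairing with $f$ on both sides caps both outer ends, so $o=0$. Minkowski's inequality gives

$$
\|\langle f,(K-\mathbb EK)f\rangle\|_{L^2}\le C\sum_{s=1}^L\omega^s\sum_{h\ge1}\Big(\frac{C_1s^2}{\sqrt D}\Big)^h\le\frac C{\sqrt D}\sum_{s\ge1}s^2\omega^s\le\frac C{\sqrt D}.
$$

This proves the third claim.

**The Hilbert–Schmidt norm.** First consider the terms with at least one rank-one factor. They satisfy $o\le\min(h,2)\le\min(s,2)$. Their total contribution to $\|I_s(\Phi_s)\|_{L^2}$ is at most

$$
C\omega^s(k/D)^{\min(s,2)/4}\sum_{h\ge1}(C_1s^2)^hD^{-(h-2)_+/2}\le Cs^4\omega^s(k/D)^{\min(s,2)/4}. \tag{12}
$$

The remaining term uses $I$ in every position. Its contour integral is $p_sP_{\mathcal H}b_1\cdots b_sP_{\mathcal H}$, a chain with $h=1$ and $o=2$. Cauchy's estimate and (4) give $|p_s|\le D^{-1/2}\tau_J^{-s}$. By Lemma B.1, this term contributes at most $Cs\,\omega^s\sqrt{k/D}$. It vanishes for $s=1$ because $p$ is even, so it also obeys the final bound in (12).

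By (10) and $\Omega\ge1$, that bound is at most $C\Omega s^4(1-\eta/16)^{(s-2)_+}$. Summing over $s$ gives $\|K-\mathbb EK\|_{L^2}\le C\Omega$, which proves the first claim. ∎

### B.4 Level and Power

*Proof of Theorem 4.3.* In every case, $M_0\succeq0$, $\|M_0\|_{\mathrm{HS}}\le1$ and $m\ge\eta n/16$. Also $\langle\Delta,M\Delta\rangle\ge\|\Delta\|^2/\sqrt k$. Proposition 3.4 gives the level and the first power statement.

Now suppose that Assumption 4.1 holds, $\lambda\ge1+\eta$ and $D\ge D_0$. Apply Theorem 4.2 with $f=\Delta/\|\Delta\|$, for which $\|\Pi_\sigma f\|^2\ge1/B$. For large $D_0$, the inequalities of Chebyshev and Markov show that, with probability at least $1-\beta/2$,

$$
\langle f,K_jf\rangle\ge\frac1{2B},\qquad \|K_j\|_{\mathrm{HS}}\le C\Omega.
$$

Taking the positive part preserves both inequalities. On this event $\langle\Delta,M\Delta\rangle\ge c\|\Delta\|^2/\Omega$, and Proposition 3.4 gives the second power statement.

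Two cases with $D<D_0$ remain. If $\lambda>2D_0$, enlarging $d$ and $k$ as prescribed preserves the assumptions, leaves $\lambda\ge2$, and multiplies $\Omega$ by at most $D_0$. The preceding argument then applies. If $\lambda\le2D_0$, then

$$
\Omega\ge\frac{1+\sqrt{k/d}}{2D_0}\ge\frac{\sqrt k}{2D_0^{3/2}},
$$

so the first power statement suffices. ∎

### B.5 Computation

*Proof of Proposition 4.4.* Partition the learning sample uniformly at random into $L$ equal groups, with mean operators $\overline W_1,\dots,\overline W_L$. For $S\subseteq[L]$, compute

$$
U_\varnothing=I,\qquad U_S=\sum_{a\in S}\overline W_aU_{S\setminus\{a\}},\qquad
K^\circ=\sum_{\ell=1}^L\frac{p_\ell}{(L)_\ell}\sum_{|S|=\ell}P_{\mathcal H}U_SP_{\mathcal H}.
$$

These computations take place in the span of the $2N$ observed features. They require $O(L2^LN^3)$ operations from the Gram matrices. By symmetry, the mean of $K^\circ$ given the data is $K[p]$.

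For a fixed partition, $K^\circ$ has the same expansion as $K[p]$ in the forms (11). Its order-$s$ term averages only over the $\binom Ls(N/L)^s$ index sets that meet each group at most once. Terms with different index sets are orthogonal. The second moment of the order-$s$ term is therefore multiplied by

$$
\frac{\binom Ns}{\binom Ls(N/L)^s}\le\frac{L^s}{(L)_s}\le e^L.
$$

Average $K^\circ$ over $\lceil e^L\rceil$ independent partitions. The result has the same mean as $K[p]$ and at most twice its variance, both in Hilbert–Schmidt norm and for each quadratic form. Theorem 4.2, and hence Theorem 4.3, continue to hold. The cost follows from $L\le C\log(2D)$. ∎

### B.6 Lower Bounds

Let $u:\mathcal X\to[-1,1]$ and $v:\mathcal Y\to[-1,1]$ be independent random functions, centred under $P_X$ and $P_Y$, whose laws are invariant under a change of sign. For $s,\epsilon\in[0,1/2]$, consider the density

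$$
1+v(y)\{s\,u(x)+\epsilon a\} \tag{13}
$$

relative to $P_*=P_X\otimes\mathrm{Unif}\{\pm1\}\otimes P_Y$. This law has the prescribed marginals and treatment assignment.

It can be generated by drawing a sign $Z$ with conditional mean $su(X)+\epsilon A$, and then drawing $Y$ with density $1+Zv$. The sign $Z$ is marginally fair, so condition 2 of Assumption 4.1 holds. With $\bar u=\mathbb E[u(X)\psi(X)]$ and $\bar v=\mathbb E[v(Y)\varphi(Y)]$,

$$
T=s\,\bar u\otimes\bar v,\qquad \Delta=2\epsilon\bar v.
$$

The law therefore belongs to $\mathcal P$ if $s\|\bar u\|\|\bar v\|=\sigma$, and it satisfies $H_0$ when $\epsilon=0$.

Let $\mathbb M_\epsilon$ be the law of $n$ observations from (13), averaged over $(u,v)$. Let $R_u=\langle u,u'\rangle$ and $R_v=\langle v,v'\rangle$ be the $L^2$ inner products with independent copies. We say that $R$ has variance proxy $b$ if $\mathbb Ee^{tR}\le e^{bt^2/2}$ for all real $t$.

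**Lemma B.2 (Comparison of mixtures).**

(i) If $\mathbb Ee^{\langle f,v\rangle}\le e^{\|f\|^2/(2k_0)}$ for all $f\in L^2(P_Y)$, then

$$
\mathrm{KL}(\mathbb M_\epsilon\|\mathbb M_0)\le2n\epsilon^2\min\Big\{1,\frac{2n(s^2+\epsilon^2)}{k_0}\Big\}.
$$

(ii) Suppose that $R_u,R_v$ have variance proxies $1/d_1,1/k_1$. If $\lambda_1:=ns^2/\sqrt{d_1k_1}<1$ and $n\epsilon^2\le\sqrt{k_1}$, then

$$
\mathrm{TV}(\mathbb M_\epsilon,\mathbb M_0)^2\le\frac{n\epsilon^2}{\sqrt{k_1}}\,(1-\lambda_1^2)^{-1/2}\exp\Big\{\frac1{2(1-\lambda_1^2)}\Big\}.
$$

*Proof.* (i) The law of $(X_i,Y_i)_{i\le n}$ does not depend on $\epsilon$. Under $\mathbb M_0$, the treatments are i.i.d. fair signs independent of these pairs. Let $\mathcal F_i$ be generated by $(X_j,Y_j)_{j\ne i}$ and $A_1,\dots,A_{i-1}$. The chain rule and $\mathrm{KL}\le\chi^2$ give

$$
\mathrm{KL}(\mathbb M_\epsilon\|\mathbb M_0)\le\sum_i\mathbb E\big(\mathbb E[A_i\mid\mathcal F_i,X_i,Y_i]\big)^2,
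$$

with expectations under $\mathbb M_\epsilon$.

Put $\hat v_i=\mathbb E[v\mid\mathcal F_i]$ and $q_i(x,y)=1+s\,\mathbb E[u(x)v(y)\mid\mathcal F_i]\ge1/2$. Given $\mathcal F_i$, observation $i$ has density $q_i(x,y)+\epsilon a\hat v_i(y)$. The $i$th summand is therefore

$$
\epsilon^2\,\mathbb E\int\frac{\hat v_i(y)^2}{q_i(x,y)}\,\mathrm dP_X\,\mathrm dP_Y\le2\epsilon^2\,\mathbb E\|\hat v_i\|^2.
$$

We have $\|\hat v_i\|\le1$. For a second bound, we use the information argument of Russo and Zou (2016). Apply the variational formula for relative entropy to the function $v\mapsto k_0\langle\hat v_i,v\rangle$. It shows that $k_0\|\hat v_i\|^2/2$ is at most the divergence of the posterior of $v$ from its prior. Thus $\mathbb E\|\hat v_i\|^2\le2I(v;\mathcal F_i)/k_0$. This mutual information is at most $n$ times the mean $\chi^2$ divergence of (13) from $P_*$, and hence at most $n(s^2+\epsilon^2)$.

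(ii) Let $\mathcal L_\epsilon=\mathrm d\mathbb M_\epsilon/\mathrm dP_*^n$ and

$$
\Lambda(t)=\mathbb E\{1+R_v(s^2R_u+t)\}^n.
$$

Direct integration gives $\langle\mathcal L_\epsilon,\mathcal L_{\epsilon'}\rangle=\Lambda(\epsilon\epsilon')$ in $L^2(P_*^n)$. Consequently,

$$
\mathrm{TV}(\mathbb M_\epsilon,\mathbb M_0)^2\le\|\mathcal L_\epsilon-\mathcal L_0\|^2=\Lambda(\epsilon^2)-\Lambda(0).
$$

The variables $R_u,R_v$ are independent and symmetric, so all their mixed moments are non-negative. Thus $\Lambda$ has non-negative coefficients. With $t_0=\sqrt{k_1}/n\ge\epsilon^2$, this gives $\Lambda(\epsilon^2)-\Lambda(0)\le(\epsilon^2/t_0)\Lambda(t_0)$.

Let $\xi=\sqrt{d_1}R_u$, and let $g$ be an independent standard normal variable. Comparing the binomial and exponential series term by term, and then using the two variance proxies, yields

$$
\Lambda(t_0)\le\mathbb Ee^{nR_v(s^2R_u+t_0)}\le\mathbb Ee^{(\lambda_1\xi+1)^2/2}=\mathbb Ee^{g(\lambda_1\xi+1)}\le\mathbb Ee^{\lambda_1^2g^2/2+g}.
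$$

The last Gaussian integral is the stated constant. ∎

*Proof of Theorem 5.1.* We first specify the priors.

**Uniform design.** Take $u,v$ uniform over the sign vectors with sum zero, and set $s=\sigma$. Then $\|\bar u\|=\|\bar v\|=1$. One can generate $v$ by choosing a random perfect matching and giving each pair opposite random signs. Conditioning on the matching shows that Lemma B.2(i) applies with $k_0=k/2$.

For the overlaps, we use the martingale of Serfling (1974). Let $S_j$ be the partial sums of $u$. For $j\le d/2$, the sequence $S_j/(d-j)$ is a martingale whose $j$th increment lies conditionally in an interval of length $2/(d-j)$. Its final value has the law of $R_u$. Hoeffding's lemma gives the variance proxy

$$
\sum_{i=d/2}^{d-1}\frac1{i^2}\le\frac2{d-1}-\frac2{2d-1}\le\frac1{d-3/2}.
$$

We may therefore take $d_1=d-3/2$ and $k_1=k-3/2$.

**Flat design.** Project $\varphi$ onto finitely many leading eigenvectors of $\Sigma_Y$, so that the projection $\varphi'$ has covariance $\Sigma$ with $\operatorname{tr}\Sigma^2\ge\gamma k/2$. For a standard Gaussian vector $g$ in this subspace, let

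$$
v_g(y)=\tfrac12\Big\{\sin\frac{\langle g,\varphi'(y)\rangle}{\sqrt k}-\int\sin\frac{\langle g,\varphi'\rangle}{\sqrt k}\,\mathrm dP_Y\Big\}.
$$

The map $g\mapsto v_g$ is odd and $1/(2\sqrt k)$-Lipschitz into $L^2(P_Y)$. Gaussian concentration gives $\mathbb E\cosh\langle f,v_g\rangle\le e^{\|f\|^2/(8k)}$. Gaussian integration by parts gives

$$
\mathbb E\langle\Sigma g,\bar v_g\rangle=\frac1{2\sqrt k}\int\langle\varphi',\Sigma\varphi'\rangle e^{-\|\varphi'\|^2/(2k)}\,\mathrm dP_Y\ge\frac{\operatorname{tr}\Sigma^2}{2\sqrt{ek}}.
$$

By Cauchy–Schwarz, $\mathbb E\|\bar v_g\|^2\ge\operatorname{tr}\Sigma^2/(4ek)\ge2\gamma_0$. Since $\|\bar v_g\|\le1$, the symmetric event $\{\|\bar v_g\|^2\ge\gamma_0\}$ has probability at least $\gamma_0$.

Condition on this event and put $v=\sqrt{\gamma_0}\,v_g/\|\bar v_g\|$. Then $v$ is symmetric, $|v|\le1$ and $\|\bar v\|^2=\gamma_0$. The rescaling factor is at most one, so

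$$
\mathbb Ee^{\langle f,v\rangle}=\mathbb E\cosh\langle f,v\rangle\le1+\frac{e^{\|f\|^2/(8k)}-1}{\gamma_0}\le e^{\|f\|^2/(8\gamma_0k)}.
$$

Construct $u$ in the same way, and set $s=\sigma/\gamma_0\le1/2$. Lemma B.2 applies with $k_0=k_1=4\gamma_0k$ and $d_1=4\gamma_0d$.

**Conclusion.** In both designs, the laws (13) belong to $\mathcal P$, with $s\asymp\sigma$, $k_0\asymp k_1\asymp k$ and $\|\Delta\|\asymp\epsilon$. It suffices to make $\mathrm{TV}(\mathbb M_\epsilon,\mathbb M_0)<1-\alpha-\beta$. Each choice below has $\epsilon\le1/2$ for small $c$, because $n\ge\sqrt k$.

For (a), take $\epsilon^2=c\min(\sqrt k,\Omega)/n$. Since $\Omega\min(1,n\sigma^2/k)\le2$, Lemma B.2(i) gives

$$
\mathrm{KL}(\mathbb M_\epsilon\|\mathbb M_0)\le Cn\epsilon^2\min(1,n\sigma^2/k)+Cn^2\epsilon^4/k\le C(c+c^2).
$$

Pinsker's inequality proves the claim for small $c$.

For (b), take $\epsilon^2=c\sqrt{k_1}/n$. In a flat design, $\lambda_1=\lambda/(4\gamma_0^3)\le1/4$. In the uniform design with $D\ge3/\eta$,

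$$
\lambda_1\le\frac{1-\eta}{1-\eta/2}\le1-\eta/2.
$$

Lemma B.2(ii) proves the claim in both cases. In the uniform design with $D<3/\eta$, we have $\Omega\ge1+\sqrt{k/d}\ge\sqrt{\eta k/3}$, so the claim follows from (a).

For (c), the law of $(A,Y)$ under (13) does not depend on $s$. We may therefore bound the divergence between the reduced samples by Lemma B.2(i) with $s=0$. The bound is $4n^2\epsilon^4/k_0$, which is as small as required for $\epsilon^2=c\sqrt k/n$. ∎
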